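# Known Experts, Wrong Gate: The Noise Threshold of EM in Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Makkuva, Oh, Kannan and Viswanath learn a Mixture-of-Experts (MoE) by recovering the experts first and then running EM on the gate alone. They prove that the second stage converges from every initialization if the noise is sufficiently small. We ask whether this condition is needed, and find the order of the tolerable noise. For $k$ known linear experts at mutual distance at least $\Delta$, and gates in a ball of fixed, sufficiently large radius, the threshold is $\sigma=\Theta(\Delta/k)$. Below it, population EM contracts globally at rate $O(k\sigma/\Delta)$. Above it, even for orthonormal experts, EM can converge to a strict local maximum of the likelihood that misroutes 99% of the inputs. In our instances, once the experts' outputs are spaced more closely than the noise, the likelihood stops behaving like a cross-entropy and behaves like a Brier score. We prove a limit theorem to this effect and construct a bad local minimum of the Brier score under Gaussian inputs.

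## 1. Introduction

We study the softmax-gated mixture of $k$ linear experts (Jacobs et al., 1991; Jordan & Jacobs, 1994). An input $x\in\mathbb R^d$ is sent to a hidden expert $z\in[k]$, which produces the label:

$$
\mathbb P[z=i\mid x]=p_i(x;W^*)=\frac{e^{\langle w_i^*,x\rangle}}{\sum_j e^{\langle w_j^*,x\rangle}},\qquad y\mid x,z\sim\mathcal N(\langle a_z,x\rangle,\sigma^2).
$$

Joint EM over the regressors $a_i$ and the gate $W$ often ends in a poor local optimum. Makkuva et al. (2019) break this gridlock in two stages. A tensor method finds the regressors, and EM is then run with the regressors frozen. Their Theorem 2 gives global convergence of the second stage when $\sigma$ is below an unspecified $\sigma_0$.

The noise condition looks removable. If the mixing weights do not depend on $x$ and the components are known, the log-likelihood is concave in the weights at every noise level. So we ask:

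*Once the experts are known, can EM still learn the wrong gate? If so, how much noise does it take?*

Our answer has three parts.

**1) The threshold.** EM converges globally when $\sigma$ is a small multiple of $\Delta/k$ (Theorem 1). At a large multiple of $\Delta/k$ it can have a spurious attractor, on instances satisfying the structural assumptions of Makkuva et al. (Theorem 2). Failure therefore occurs at noise levels that vanish relative to the separation.

**2) The mechanism.** For a class of gates with many orthonormal experts, the excess negative log-likelihood is asymptotically an explicit multiple of the squared error between gating probabilities. We also bound its Hessian from below in all $kd$ directions (Theorem 3).

**3) Two experts versus three.** With two experts no noise condition is needed. With $k\ge3$ experts, some of them close together, there can be $(k-1)!$ attractors at any given noise level (Theorem 4).

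**Related work.** The closest results are Theorem 2 of Makkuva et al. (2019) and its analogue for gradient descent (Makkuva et al., 2020). Both allow non-linear and approximately known experts. Neither quantifies $\sigma_0$ in terms of $k$ or shows that it is finite. For two linear experts, the first bounds the contraction factor by $O((\sigma/\Delta)^{1/4})$. Like that proof, our proof of Theorem 1 uses the framework of Balakrishnan et al. (2017).

For joint EM, Jordan & Xu (1995) and Fruytier et al. (2024) give local convergence to the truth. Kawata et al. (2025) and Candocia et al. (2026) obtain global guarantees using clustered inputs and extra experts. Xu et al. (2026) study squared-loss routing among fixed expert outputs, and Rastegar (2026) studies the hard-routing limit of softmax. Jin et al. (2016) construct bad local maxima for Gaussian mixtures, but these come from misplaced components. Here every component is correct. We know of no earlier bad local maximum for the population likelihood of the gate alone.

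**Notation.** We write $|\cdot|$ for the Euclidean norm. For $U=(u_1,\dots,u_k)$ let
$$\|U\|^2=\frac1{k^2}\sum_{i<j}|u_i-u_j|^2 .$$
This is a norm on $\{u_k=0\}$, and it equals $\frac1k\sum_i|u_i|^2$ when $\sum_iu_i=0$. Adding one vector to all the $w_i$ does not change the gate, so we normalize $w_k=0$. The second derivative of $F$ along $U$ is $\nabla^2F[U]$. A star denotes evaluation at $W^*$.

## 2. The algorithm

Let $N_i=\mathcal N(y\mid\langle a_i,x\rangle,\sigma^2)$. A gate $W$ gives the conditional density $f=\sum_ip_iN_i$ and the posteriors $r_i=p_iN_i/f$. On the domain $\Omega=\{W:w_k=0,\ |w_i|\le R\}$, population EM repeats two steps.

- **E-step:** form $Q(W'\mid W)=\mathbb E\sum_ir_i(x,y;W)\log p_i(x;W')$.
- **M-step:** replace $W$ by $M(W)=\arg\max_{W'\in\Omega}Q(W'\mid W)$.

No step increases the excess negative log-likelihood
$$K(W)=\mathbb E_x\int f^*\log(f^*/f)\,dy .$$

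We call an interior point $W^\circ\ne W^*$ of $\Omega$ a **trap** if $\nabla K(W^\circ)=0$ and $\nabla^2K(W^\circ)$ is positive definite on $\{u_k=0\}$. EM converges to a trap from an open set of initializations (Lemma 2).

**Why $\Delta/k$.** If all pairs of regressors are at distance $\Delta$, the $k$ outputs $\langle a_i,x\rangle$ are typically spaced about $\Delta/k$ apart. With less noise than this, the label usually identifies its expert, and $K$ resembles the convex loss of logistic regression. With more noise, many experts contribute to $f(y)$. Then $f^*/f$ is close to one, even for a very wrong gate, and $K$ is nearly quadratic in $p-p^*$. A quadratic loss exerts almost no pull on an expert whose current probability is tiny.

**The trap.** Divide the experts into four teams, each with a common gating vector. Two large teams own the first and third quadrants of a plane, and two small teams own the other quadrants. Now exchange the two large teams. To trade back, they must move their borders with the small teams. The quadratic loss weights each team inversely to its size, so those borders hold.

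## 3. Theoretical analysis

Let $\Delta=\min_{i\ne j}|a_i-a_j|>0$. The assumptions are those of Makkuva et al. (2019), with linear activation.

1. $x\sim\mathcal N(0,I_d)$.
2. $|a_i|=1$ for all $i$, and $W^*\in\Omega$.
3. The $a_i$ are linearly independent and orthogonal to every $w_j^*$.

**Remark.** Our convergence results do not use Assumption 3. Our counterexamples satisfy all three assumptions. Since traps are non-degenerate, they also survive small perturbations of the instance.

**Theorem 1 (Below the threshold).** *Let $C_R=\pi(1+9R^2)e^{25R^2/2}$. Under Assumptions 1 and 2, every $W\in\Omega$ satisfies*
$$\|M(W)-W^*\|\le C_R\,\frac{k\sigma}{\Delta}\,\|W-W^*\| .$$

*Proof (sketch).* Each pair of experts contributes order $k^{-2}$ to the complete information and at most order $\sigma/(k\Delta)$ to the missing information. See Appendix C.1.

**Theorem 2 (Above the threshold).** *There are absolute constants $R_0,C_0$ with the following property. Let $R\ge R_0$, $0<\Delta\le\sqrt2$, $d\ge k+3$ and*
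$$\frac{C_0\Delta}{k}\le\sigma\le\frac{\Delta}{\sqrt{2k}} .$$
*Then some instance satisfying Assumptions 1–3, with $|a_i-a_j|=\Delta$ for all $i\ne j$, has a trap $W^\circ$ with*
$$\mathbb E\,\tfrac12\sum_i|p_i(x;W^\circ)-p_i(x;W^*)|>0.99 .$$
*For $\Delta=\sqrt2$ the experts are orthonormal.*

*Proof (sketch).* A boundary-layer analysis shows that the four-team configuration gives a non-degenerate local minimum of the quadratic loss. Theorem 3 below transfers it to $K$. See Appendix C.2.

Let $\sigma_0(k,\Delta,R)$ be the largest noise level below which EM converges to $W^*$ from all of $\Omega$, on every instance satisfying Assumptions 1–3 with separation at least $\Delta$. The two theorems determine its order.

**Corollary.** *For $R\ge R_0$, $k\ge2C_0^2$ and $0<\Delta\le\sqrt2$,*
$$\frac{\Delta}{C_R\,k}\le\sigma_0(k,\Delta,R)\le\frac{C_0\Delta}{k}.$$

We now state the limit theorem. Put $\delta=p-p^*$ and define the scaled excess Brier score (Brier, 1950)
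$$B(W)=\frac k2\,\mathbb E|\delta|^2 .$$
For a direction $U$ let $v_i=u_i-\sum_jp_ju_j$ and $\chi_i=\langle v_i,x\rangle$. The first two derivatives of $p_i$ along $U$ are $p_i\chi_i$ and $p_i(\chi_i^2-\sum_jp_j\chi_j^2)$. Hence

$$
\nabla^2B[U]=\sum_i\mathbb E[c_i\chi_i^2],\qquad c_i=kp_i\big(p_i+\delta_i-\langle p,\delta\rangle\big).\tag{1}
$$

Partition $[k]$ into *teams* $I_g$ of sizes $k_g=\nu_gk$. A *team gate* is a gate whose vectors are constant on each team and orthogonal to all the regressors.

**Theorem 3 (Brier limit).** *Fix $R,\nu_0,c_0>0$. Let $x\sim\mathcal N(0,I_d)$, let the regressors be orthonormal, and let $\sigma\le k^{-1/2}$. Let $W,W^*\in\Omega$ be team gates for one partition with all $\nu_g\ge\nu_0$. Set*
$$\lambda=\frac{\sqrt{2\log(k\sigma)}}{\sqrt\pi\,k\sigma}.$$
*As $k\sigma\to\infty$, the following hold uniformly over all such instances and all $d$.*

*(a) $K(W)=\lambda\,(B(W)+o(1))$.*

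*(b) If $k\,\mathbb Ec_i\ge c_0$ for all $i$, then for every $U\in(\mathbb R^d)^k$,*
$$\nabla^2K(W)[U]\ge\lambda\big(\nabla^2B(W)[U]-o(1)\|U\|^2\big).$$

Part (b) includes directions that split a team or tilt a gating vector toward the regressors. Both are available to EM, so both must be controlled.

*Proof (sketch).* Given the gating probabilities, $f(y)$ is a weighted kernel density estimate built from $k$ independent Gaussians. We expand it around its mean for $|y|\le\sqrt{2\log(k\sigma)}$ and bound the remaining labels directly. See Appendix D.

**Theorem 4 (Two experts versus three).** *Let $\sigma,R>0$ be arbitrary.*

*(a) If $k=2$ and Assumptions 1 and 2 hold, EM converges to $W^*$ from every point of $\Omega$.*

*(b) If $k\ge3$ and $d\ge k+1$, some instance satisfying Assumptions 1–3 has at least $(k-1)!-1$ traps.*

*Proof (sketch).* For two experts, the likelihood always increases toward $W^*$. For (b), we perturb an instance with $k-1$ identical experts. See Appendix C.3.

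## 4. Discussion

Freezing the experts does not remove the local optima of the likelihood. In the worst case, the tolerable noise falls in inverse proportion to the number of experts.

The obstruction belongs to the likelihood, and the estimation problem remains solvable. Under Assumptions 1–3, let $b_i$ be the dual basis of the $a_i$ in their span, and let $\xi$ be the component of $x$ orthogonal to that span. Independence gives $\mathbb E[y\langle b_i,x\rangle\xi]=\mathbb E[p_i^*x]$. The M-step uses the posteriors only through $\mathbb E[r_ix]$. Substituting this moment for $\mathbb E[r_ix]$ therefore returns $W^*$ in one step at any noise level.

Our results have limits. They concern population EM with linear experts. The constants $R_0$ and $C_0$ are large, and we have not determined the order of the threshold for small radii such as $R=1$. A uniformly random initialization reaches our trap with positive probability, but we give no quantitative lower bound on that probability.

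---

# Appendix

**Organization.** Appendices A and B collect tools. Appendix C proves Theorems 1, 2 and 4. The two ingredients of Theorem 2, the Brier limit and the Brier trap, are proved in Appendices D and E.

## A. Toolbox for EM

Define the complete and missing information forms
$$H_W[U]=\mathbb E\operatorname{Var}_{i\sim p}\langle u_i,x\rangle,\qquad J_W[U]=\mathbb E\operatorname{Var}_{i\sim r}\langle u_i,x\rangle .$$
Derivatives of $\log f$ in the parameters grow polynomially in $(x,y)$, so we may differentiate under expectations. This gives the classical identities (Dempster et al., 1977)

$$
\nabla_{w_i'}Q(W'\mid W)=\mathbb E[(r_i(W)-p_i(W'))x],\qquad\nabla K(W)=-\nabla Q(W\mid W),\qquad\nabla^2K=H-J .
$$

The derivative of $\nabla Q(W'\mid W)$ is $-H_{W'}$ in $W'$ and $J_W$ in $W$. Also $\nabla Q(W^*\mid W^*)=0$.

**Lemma 1.** *For $W\in\Omega$, we have $H_W[U]\ge\frac2\pi e^{-8R^2}\|U\|^2$. In particular $M$ is single-valued and continuous.*

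*Proof.* We have $H_W[U]=\sum_{i<j}\mathbb E[p_ip_j\langle u_i-u_j,x\rangle^2]$. The function
$$\frac1{p_ip_j}=\sum_{l,l'}e^{\langle w_l+w_{l'}-w_i-w_j,x\rangle}$$
has mean at most $k^2e^{8R^2}$. By Cauchy–Schwarz,
$$\mathbb E[p_ip_j\langle v,x\rangle^2]\ge\frac{(\mathbb E|\langle v,x\rangle|)^2}{k^2e^{8R^2}}=\frac{2|v|^2}{\pi k^2e^{8R^2}} .$$
Sum over pairs. Thus $Q(\cdot\mid W)$ is strongly concave on the compact convex set $\Omega$, which gives the last claim. ∎

**Lemma 2.** *EM converges to a trap $W^\circ$ from every point of some neighborhood of $W^\circ$.*

*Proof.* Since $\nabla Q(W^\circ\mid W^\circ)=0$, the trap is a fixed point. By the implicit function theorem, $M$ is continuously differentiable near it, with derivative $H^{-1}J$ at $W^\circ$. As $0\preceq J\prec H$, the eigenvalues of this derivative lie in $[0,1)$. ∎

## B. Toolbox for independent sums

Here $\|\cdot\|_q$ is the $L^q$ norm.

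**Lemma 3.** *Let $X_1,\dots,X_k$ be independent. Let $Y=\sum_jh_j(X_j)$, where the $h_j$ are centered, $|h_j|\le b$ and $\operatorname{Var}Y=v$.*

*(a) For each fixed $q$, $\|Y\|_q=O(\sqrt v+b)$.*

*(b) If $\Phi$ is a sum of square-integrable functions of at most two variables each, then $\|\Phi Y\|_2\le(4\sqrt v+2b)\|\Phi\|_2$.*

*Proof.* Part (a) follows from Bernstein's inequality.

For (b), write the orthogonal decomposition of Hoeffding (1948) as $\Phi=\sum_{|I|\le2}\Phi_I$. Here $\Phi_I$ belongs to $\mathcal H_I$, the space of functions of $(X_j)_{j\in I}$ that are centered in each variable. Let $E_j$ integrate out $X_j$. The product $\Phi Y$ has three kinds of terms.

- For $j\notin I$, the term $h_j\Phi_I$ lies in $\mathcal H_{I\cup\{j\}}$ and has norm $\|h_j\|_2\|\Phi_I\|_2$. Each space receives at most three such terms. Their sum has squared norm at most $3v\|\Phi\|_2^2$.
- For $j\in I$, the term $(1-E_j)[h_j\Phi_I]$ lies in $\mathcal H_I$ and has norm at most $b\|\Phi_I\|_2$. Their sum has norm at most $2b\|\Phi\|_2$.
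- For $j\in I$, the term $E_j[h_j\Phi_I]$ lies in $\mathcal H_{I\setminus\{j\}}$ and has norm at most $\|h_j\|_2\|\Phi_I\|_2$. By Cauchy–Schwarz in $j$, their sum has squared norm at most $2v\|\Phi\|_2^2$.

Add the three bounds and use $\sqrt3+\sqrt2<4$. ∎

## C. Proofs of Section 3

### C.1 Proof of Theorem 1

A variance is at most the mean squared distance to any point. Taking that point to be $\langle u_z,x\rangle$, where $z$ is the true expert, gives
$$J_W[U]\le\sum_{l\ne j}\mathbb E\Big[p_l^*\langle u_j-u_l,x\rangle^2\int N_lr_j\,dy\Big].$$
Since $f\ge2\sqrt{p_jN_jp_lN_l}$,
$$\int N_lr_j\,dy\le\tfrac12\sqrt{p_j/p_l}\int\sqrt{N_jN_l}\,dy=\tfrac12e^{\langle w_j-w_l,x\rangle/2}e^{-\langle a_j-a_l,x\rangle^2/8\sigma^2}.$$
By the AM–GM inequality, $p_l^*\le\frac1k\exp\langle w_l^*-\frac1k\sum_iw_i^*,x\rangle$. So the $(l,j)$ term is at most
$$\frac1{2k}\,\mathbb E\big[e^{\langle b,x\rangle}\langle v,x\rangle^2e^{-\langle a,x\rangle^2/8\sigma^2}\big],$$
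where $v=u_j-u_l$, $a=a_j-a_l$, and $b$ is a fixed vector with $|b|\le3R$.

The last factor turns the standard Gaussian measure into $(1+|a|^2/4\sigma^2)^{-1/2}\mathcal N(0,\Sigma)$, with $\Sigma\preceq I$. The prefactor is at most $2\sigma/\Delta$. Under $\mathcal N(0,\Sigma)$, the other two factors have mean
$$e^{b^\top\Sigma b/2}\big(v^\top\Sigma v+(v^\top\Sigma b)^2\big)\le(1+9R^2)e^{9R^2/2}|v|^2 .$$
Summing over ordered pairs, we get for every $W\in\Omega$
$$J_W[U]\le\gamma\|U\|^2,\qquad\gamma=2(1+9R^2)e^{9R^2/2}\,\frac{k\sigma}\Delta .$$

Now let $W'=M(W)$ and $U=W'-W^*$. Optimality of $W'$ gives $\langle\nabla Q(W'\mid W),U\rangle\ge0$. With Lemma 1,
$$
\begin{aligned}
\tfrac2\pi e^{-8R^2}\|U\|^2&\le\langle\nabla Q(W^*\mid W^*)-\nabla Q(W'\mid W^*),U\rangle\\
&\le\langle\nabla Q(W'\mid W)-\nabla Q(W'\mid W^*),U\rangle\\
&\le\gamma\,\|W-W^*\|\,\|U\| .
\end{aligned}
$$
The last step integrates the positive semidefinite form $J$ along the segment from $W^*$ to $W$ and applies Cauchy–Schwarz. ∎

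### C.2 Proof of Theorem 2

Describe a team gate by its team vectors $\bar W=(\bar w_g)$. The probability of team $g$ is
$$P_g=\frac{\nu_ge^{\theta_g}}{\sum_h\nu_he^{\theta_h}},\qquad\theta_g=\langle\bar w_g,x\rangle .$$
Put $D_g=(P_g-P_g^*)/\nu_g$ and $\bar D=\sum_gP_gD_g$. Since $p_i=P_g/k_g$ for $i\in I_g$,

$$
B=B_\nu(\bar W):=\frac12\sum_g\frac{\mathbb E(P_g-P_g^*)^2}{\nu_g},\qquad k_gc_i=\mathcal C_g:=P_g\Big(\frac{P_g}{\nu_g}+D_g-\bar D\Big).\tag{2}
$$

These expressions depend on $k$ only through the fractions $\nu$. The next lemma is proved in Appendix E.

**Lemma 4 (Brier trap).** *Let $\Pi\subset\mathbb R^d$ be a two-dimensional subspace. There are positive fractions $\nu_1,\dots,\nu_4$, team vectors $\bar W^*,\bar W^\circ\in\Pi^4$ and $c>0$, all independent of $d$, such that the following hold at $\bar W^\circ$.*

1. *The gradient of $B_\nu$ on $\Pi^4$ vanishes.*
2. *$\nabla^2B_\nu[\bar U]\ge c\sum_{g<h}|\bar u_g-\bar u_h|^2$ for all $\bar U\in(\mathbb R^d)^4$.*
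3. *$\mathbb E[\mathcal C_gxx^\top]\succeq cI_d$ for each $g$.*
4. *$\mathbb E\frac12\sum_g|P_g-P_g^*|>0.99$.*

**Step 1: Reduction to orthonormal experts.** Take orthonormal vectors $e_0,\dots,e_k$ orthogonal to $\Pi$. Let $\alpha=\Delta/\sqrt2$ and $a_i=\sqrt{1-\alpha^2}\,e_0+\alpha e_i$. These are linearly independent unit vectors at mutual distance $\Delta$.

Replacing $y$ by $(y-\sqrt{1-\alpha^2}\langle e_0,x\rangle)/\alpha$ leaves $K$ unchanged. It gives the model with regressors $e_i$ and noise $\sigma/\alpha$. So it suffices to treat orthonormal regressors with $\sigma\le k^{-1/2}$ and $k\sigma$ above an absolute constant. Then $k\ge(k\sigma)^2$ is large too.

**Step 2: A critical point.** Translate each of the two gates of Lemma 4 so that its fourth vector is zero, and put expert $k$ in team 4. Properties 2–4 are governed by finitely many integrals over $\Pi$, which are continuous in $(\bar W,\nu)$. After halving $c$, they hold on a small closed ball $\mathcal B\subset\Pi^3\times\{0\}$ centered at $\bar W^\circ$, for all fractions near $\nu$. By properties 1 and 2, $B_\nu$ is strictly larger on $\partial\mathcal B$ than at the center. Let $R_0$ exceed the norms of all team vectors of $\bar W^*$ and of the gates in $\mathcal B$.

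Choose team sizes with $k_g/k=\nu_g+O(1/k)$. By Theorem 3(a), $K/\lambda\to B_\nu$ uniformly on $\mathcal B$. For large $k\sigma$, the minimum of $K$ over $\mathcal B$ is therefore attained at an interior point. Call the corresponding gate $W^\circ$.

We check that every $\nabla_{w_i}K=\mathbb E[(p_i-r_i)x]$ vanishes at $W^\circ$.

- Negating both $y$ and the component of $x$ orthogonal to $\Pi$ preserves the data law, $p$ and $r$. So each gradient lies in $\Pi$.
- Permuting the regressor coordinates within a team shows that the gradients are equal within each team.
- Their sums over teams 1, 2 and 3 vanish by minimality. Their sum over all experts vanishes because $\sum_i(p_i-r_i)=0$.

Together these give $\nabla K(W^\circ)=0$.

**Step 3: The Hessian.** Write $u_i=\bar u_g+u_i'$ for $i\in I_g$, with $\sum_{i\in I_g}u_i'=0$. The cross terms in (1) cancel, so
$$\nabla^2B[U]=\nabla^2B[\bar U]+\sum_g\frac1{k_g}\sum_{i\in I_g}\mathbb E[\mathcal C_g\langle u_i',x\rangle^2]\ge c\|U\|^2$$
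by properties 2 and 3. Property 3, in a direction orthogonal to $\Pi$, also gives $k\mathbb Ec_i\ge\mathbb E\mathcal C_g\ge c$. Theorem 3(b) now yields
$$\nabla^2K(W^\circ)[U]\ge\tfrac12c\lambda\|U\|^2$$
once $k\sigma$ exceeds an absolute constant. Property 4 gives the routing error, and in particular $W^\circ\ne W^*$. So $W^\circ$ is a trap. ∎

### C.3 Proof of Theorem 4

**(a)** For $k=2$ we have $f^*-f=(p_1^*-p_1)(N_1-N_2)$ and $N_1-f=p_2(N_1-N_2)$. Hence
$$\mathbb E[r_1-p_1\mid x]=p_1p_2(p_1^*-p_1)\int\frac{(N_1-N_2)^2}f\,dy .$$
Almost surely this has the sign of $\langle w_1^*-w_1,x\rangle$. So $\langle\nabla Q(W\mid W),W^*-W\rangle>0$ whenever $W\ne W^*$. The M-step then strictly increases $Q$, and Jensen's inequality gives $K(M(W))<K(W)$.

Along a trajectory, $K$ decreases to a limit. By continuity, every limit point satisfies $K(M(W))=K(W)$ and so equals $W^*$. Compactness of $\Omega$ gives convergence.

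**(b)** Start with $a_1=\dots=a_{k-1}=e_1$ and $a_k=e_k$. For $i<k$ let $w_i^*=t_ie_{k+1}$, with distinct $t_i\in(0,R)$. All $(k-1)!$ permutations of these gating vectors have $K=0$.

At each of them, $\nabla^2K[U]=\mathbb E\int\dot f^2/f\,dy$, where a dot denotes the derivative along $U$. With $u_k=0$, this vanishes only if $\dot p_k\equiv0$, that is,
$$\sum_{i<k}e^{\langle w_i,x\rangle}\langle u_i,x\rangle\equiv0 .$$
Exponentials with distinct frequencies are linearly independent over the polynomials, so $U=0$.

All these minima are thus non-degenerate. By the implicit function theorem they persist when the $a_i$ are perturbed to linearly independent unit vectors in $\operatorname{span}(e_1,\dots,e_k)$. Only one of the resulting minima is $W^*$. ∎

## D. Proof of Theorem 3

Implied constants depend only on $R$ and $\nu_0$. Put $T=\sqrt{2\log(k\sigma)}$ and $\kappa=1/(2\sqrt\pi)$, so that $\lambda=2\kappa T/(k\sigma)$. The hypotheses give $T\to\infty$ and $T^2\le\log k$. Hence $\sigma T^4\le T^4/\sqrt k\to0$.

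Let $\mu_j=\langle a_j,x\rangle$, and let $\xi$ be the component of $x$ orthogonal to the regressors. The $\mu_j$ are independent standard Gaussians, independent of $\xi$. Both $p_i$ and $p_i^*$ depend only on $\xi$ and are at most $1/(\nu_0k)$. With $A=\max_gP_g^*/P_g\ge1$, we have $f^*/f\le A$. Also $\mathbb EA^2=O(1)$, since $A\le\exp(2\max_g|\langle\bar w_g-\bar w_g^*,\xi\rangle|)$ and there are at most $1/\nu_0$ teams.

We condition on $\xi$ and write $\mathbb E_\mu$ for expectation over the $\mu_j$.

### Step 1: One-dimensional estimates

Let $m(y)=\mathbb E_\mu N_j=\mathcal N(y\mid0,1+\sigma^2)$ and $\vartheta=(k\sigma m)^{-1/2}$. For $|y|\le T$ we have $\vartheta=O(e^{(y^2-T^2)/4})=O(1)$. This and the Gaussian tail bound give

$$
\int_{-T}^T\vartheta\,dy=O(1/T),\qquad k\sigma\int_{|y|>T}\frac{y^2}{T^2}\,m\,dy=O(1/T).\tag{3}
$$

Pointwise estimates below are for $|y|\le T$ unless stated otherwise.

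Let $Z_j=N_j/m-1$. It is centered, and $|Z_j|\le1/(\sigma m)=k\vartheta^2$. Weighting the law of $\mu_j$ by $N_j/m$ makes it Gaussian with mean $y/(1+\sigma^2)$ and variance $\sigma^2/(1+\sigma^2)$. Dropping the index,

$$
|\mathbb E_\mu\mu Z|\le|y|,\qquad|\mathbb E_\mu\mu^2Z|\le1+y^2 .\tag{4}
$$

Since $N^2=(\kappa/\sigma)\,\mathcal N(y\mid\mu,\sigma^2/2)$, the same calculation gives, for $n=0,1,2$,
$$\mathbb E_\mu[\mu^n(N/m)^2]=\kappa k\vartheta^2\big(y^n+O(\sigma^2T^4)\big).$$
Replacing one or both factors $N/m$ by $Z$ changes this by $O(T^2)=o(k\vartheta^2)$. Thus

$$
\mathbb E_\mu[\mu^nZ^2]\ \text{ and }\ \mathbb E_\mu[\mu^nZN/m]\ \text{ both equal }\ \kappa k\vartheta^2(y^n+o(1)).\tag{5}
$$

Define
$$Y=\sum_jp_jZ_j,\quad Y^*=\sum_jp_j^*Z_j,\quad D=Y-Y^*,\quad Y_g=\frac1{k_g}\sum_{j\in I_g}Z_j,\quad\bar Y=\max_g|Y_g| .$$
Then $f=m(1+Y)$, $f^*=m(1+Y^*)$ and $|Y|,|Y^*|\le\bar Y$. Each $Y_g$ has variance $O(\vartheta^2)$ and summands of size $O(\vartheta^2)$. By Lemma 3(a), $\|\bar Y\|_q=O(\vartheta)$ for fixed $q$.

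### Step 2: The value

Let $\phi(t)=t\log t-t+1$, so that $K=\mathbb E\int f\phi(f^*/f)\,dy$ and $0\le\phi(f^*/f)\le A^2$. We have
$$f\phi(f^*/f)=m\big(\tfrac12D^2+O(A^2\bar Y^3)\big).$$
This is Taylor's theorem when $\bar Y\le\frac12$. Otherwise both $f\phi(f^*/f)$ and $mD^2$ are $O(mA^2\bar Y^3)$.

Since $\mathbb E_\mu D^2=|\delta|^2\mathbb E_\mu Z^2$ and $k\sigma m=\vartheta^{-2}$, (5) gives
$$k\sigma\,\mathbb E_\mu[f\phi(f^*/f)]=\tfrac12\kappa k|\delta|^2+o(1)+O(A^2\vartheta).$$
For $|y|>T$ use $\mathbb E_\mu[f\phi(f^*/f)]\le A^2m$. Integrating with (3) and averaging over $\xi$ proves (a).

### Step 3: The first Hessian term

Let $\dot f=\sum_ip_i\chi_iN_i$. The derivatives of $p_i$ recorded before (1) give

$$
\nabla^2K[U]=\mathbb E\int\Big[\frac{f^*\dot f^2}{f^2}+\sum_ip_i\chi_i^2N_i\Big(1-\frac{f^*}f\Big)\Big]dy .\tag{6}
$$

Write $\chi_i=v_{i0}+\sum_{j=1}^kv_{ij}\mu_j$, with coefficients depending only on $\xi$. Sums over $j$ below run over $[k]$. Set
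$$G_i(t)=(v_{i0}+v_{ii}t)^2+\sum_{j\ne i}v_{ij}^2,\qquad S_i=v_{i0}^2+\sum_jv_{ij}^2+T^2v_{ii}^2,\qquad\bar S=\frac1k\sum_iS_i .$$
Thus $G_i(t)=\mathbb E_\mu[\chi_i^2\mid\mu_i=t]$ and $G_i(y)=O(S_i)$.

Since $\sum_ip_i\chi_i=0$, we have $\dot f=m\Phi$ with $\Phi=\sum_ip_i\chi_iZ_i$. Also $(1+Y^*)/(1+Y)^2\ge(1-3\bar Y)_+$. Lemma 3(b) gives
$$\mathbb E_\mu[\Phi^2\bar Y]\le\sum_g\|\Phi\|_2\|\Phi Y_g\|_2=O(\vartheta)\,\mathbb E_\mu\Phi^2 .$$
Therefore
$$k\sigma\,\mathbb E_\mu\frac{f^*\dot f^2}{f^2}\ge(1-O(\vartheta))_+\,\vartheta^{-2}\,\mathbb E_\mu\Phi^2 .$$

The function $\Phi$ is the orthogonal sum of $\sum_ip_i(v_{i0}+v_{ii}\mu_i)Z_i$ and $\sum_{i\ne j}p_iv_{ij}\mu_jZ_i$. The second moment of the first sum is at least its variance. The second moment of the second sum is
$$\sum_{i\ne j}\big(p_i^2v_{ij}^2\,\mathbb E_\mu Z^2+p_ip_jv_{ij}v_{ji}(\mathbb E_\mu\mu Z)^2\big).$$
Bounding the products by squares,
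$$\mathbb E_\mu\Phi^2\ge\sum_ip_i^2\,\mathbb E_\mu[G_i(\mu)Z^2]-(\mathbb E_\mu\mu Z)^2\sum_{i,j}p_i^2v_{ij}^2 .$$
With (4), (5) and $T^2=o(k\vartheta^2)$, we obtain

$$
k\sigma\,\mathbb E_\mu\frac{f^*\dot f^2}{f^2}\ge\kappa\sum_ikp_i^2G_i(y)-\big(O(\vartheta)+o(1)\big)\bar S .\tag{7}
$$

### Step 4: The second Hessian term

Fix $i$, and let $\mathbb E_i[\cdot]=\mathbb E_\mu[\,\cdot\,N_i/m]$. This changes only the law of $\mu_i$. The $i$th summand of any $Y_g$ is $O(\vartheta^2)$ pointwise, so $\|\bar Y\|_q=O(\vartheta)$ also holds under $\mathbb E_i$. Moreover
$$\mathbb E_i\chi_i^4=O(S_i^2),\qquad\mathbb E_i\chi_i^2=G_i(y)+o(1)S_i .$$

Splitting at $\bar Y=\frac12$ as in Step 2,
$$1-\frac{f^*}f=\frac D{1+Y}=D-DY+O(A\bar Y^3).$$
Let $D'$ and $Y'$ be the sums $D$ and $Y$ without their $i$th terms. Those terms are $O(\vartheta^2)$, so Cauchy–Schwarz gives

$$
\mathbb E_i\Big[\chi_i^2\Big(1-\frac{f^*}f\Big)\Big]=\delta_i\mathbb E_i[\chi_i^2Z_i]+\mathbb E_i[\chi_i^2D']-\mathbb E_i[\chi_i^2D'Y']+O(A\vartheta^3S_i).\tag{8}
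$$

We evaluate the three expectations using $\sum_j|v_{ij}|\le\sqrt{kS_i}$ and the following identity, valid for $j\ne i$ and bounded $h$:

$$
\mathbb E_i[\chi_i^2h(\mu_j)]=\mathbb E_i[\chi_i^2]\,\mathbb E_\mu h+2v_{ij}\,\mathbb E_i[\chi_i]\,\mathbb E_\mu[\mu h]+v_{ij}^2\,\mathbb E_\mu[(\mu^2-1)h].\tag{9}
$$

*First expectation.* By (5), $\mathbb E_i[\chi_i^2Z_i]=\kappa k\vartheta^2(G_i(y)+o(1)S_i)$.

*Second expectation.* By (9) with $h=Z$, and by (4), $\mathbb E_i[\chi_i^2D']=O((1+y^2)S_i/\sqrt k)$.

*Third expectation.* Expand $D'Y'=\sum_{j,l\ne i}\delta_jp_lZ_jZ_l$. For $j\ne l$,
$$\mathbb E_i[\chi_i^2Z_jZ_l]=2v_{ij}v_{il}(\mathbb E_\mu\mu Z)^2 ,$$
so these terms total $O(T^2S_i/k)=O(\sigma T^2\vartheta^2S_i)$. For $j=l$, use (9) with $h=Z^2$. By (5), the last two terms of (9) total $O(T^2\vartheta^2S_i/\sqrt k)$. Hence
$$\mathbb E_i[\chi_i^2D'Y']=\kappa\vartheta^2\big(k\langle p,\delta\rangle G_i(y)+o(1)S_i\big).$$

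Multiply (8) by $k\sigma mp_i=\vartheta^{-2}p_i$, sum over $i$, and add (7). Write $\mathcal I(y)$ for the integrand of (6). Using $\sqrt k\,\sigma\le1$ for the second expectation, we get

$$
k\sigma\,\mathbb E_\mu\mathcal I(y)\ge\kappa\sum_ic_iG_i(y)-\Big(O\big(A\vartheta+(1+y^2)m\big)+o(1)\Big)\bar S .\tag{10}
$$

### Step 5: Integration

For $|y|>T$, discard the first term of (6), which is non-negative. In the second, use $1-f^*/f\ge-A$ and $\mathbb E_i\chi_i^2=O(S_iy^2/T^2)$. By (3), this range contributes at least $-O(A\bar S/T)$ after multiplication by $k\sigma$.

On $[-T,T]$,
$$\frac1{2T}\int_{-T}^TG_i(y)\,dy=\mathbb E_\mu\chi_i^2+\Big(\frac{T^2}3-1\Big)v_{ii}^2 .$$
Integrating (10), averaging over $\xi$ and using (1) gives

$$
\lambda^{-1}\nabla^2K[U]\ge\nabla^2B[U]+\Big(\frac{T^2}3-1\Big)\sum_i\mathbb E[c_iv_{ii}^2]-o(1)\,\mathbb E[A\bar S].\tag{11}
$$

Both Hessians and $\|U\|$ are unchanged by a common shift of the $u_i$, so assume $\sum_iu_i=0$. Let $\tilde u=\sum_jp_ju_j$ and $u_{ii}=\langle u_i,a_i\rangle$. Pointwise, $|\tilde u|=O(\|U\|)$ and $v_{ii}=u_{ii}-\langle\tilde u,a_i\rangle$. Orthonormality and Cauchy–Schwarz give
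$$\frac1k\sum_i|v_{ii}^2-u_{ii}^2|=O(\|U\|^2/\sqrt k).$$
Also $\sum_{i,j}v_{ij}^2=O(k\|U\|^2)$ and $\sum_iv_{i0}^2=O(\sum_i\langle u_i,\xi\rangle^2)$. As $\mathbb EA^2=O(1)$ and $T^2/\sqrt k\to0$,
$$\mathbb E[A\bar S]=O\Big(\|U\|^2+\frac{T^2}k\sum_iu_{ii}^2\Big).$$
Since $|c_i|=O(1/k)$, (11) becomes
$$\lambda^{-1}\nabla^2K[U]\ge\nabla^2B[U]-o(1)\|U\|^2+\frac{T^2}k\sum_i\Big(\frac{k\,\mathbb Ec_i}3-o(1)\Big)u_{ii}^2 .$$
The last sum is eventually non-negative, because $k\mathbb Ec_i\ge c_0$. This proves (b). ∎

## E. Proof of Lemma 4

### Step 1: The configuration

Take unit vectors $e,e'$ spanning $\Pi$, and put $s=\langle e,x\rangle$ and $t=\langle e',x\rangle$. Fix them close enough together that $\mathbb P[st>0]>0.995$. The density of $(s,t)$ satisfies $\varphi(s,t)\le Ce^{-s^2/2}$.

For $0<\beta\le\exp(-2)$, let $\ell=\log(1/\beta)$ and
$$\nu_1=\nu_3=\frac1{2(1+\beta)},\qquad\nu_2=\nu_4=\beta\nu_1 .$$
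For $L\ge4$ and $|\tau|,|\omega|\le1$, put $\gamma=1+\tau/\ell\ge\frac12$ and consider the logits

$$
\theta_1=-\theta_3=\frac{\gamma L+\omega}2(s+t),\qquad\theta_4=-\theta_2=\frac{\gamma L-\omega}2(s-t).\tag{12}
$$

As $L\to\infty$, team $g$ takes the $g$th quadrant of the $(s,t)$-plane. The **true gate** is (12) with $\tau=\omega=0$ and with teams 1 and 3 exchanged. We first fix $\beta$ small and then take $L$ large.

There are two symmetries. The reflection $(s,t)\mapsto(t,s)$ exchanges teams 2 and 4, and $(s,t)\mapsto(-t,-s)$ exchanges teams 1 and 3. Both are orthogonal maps of $\Pi$, and both act in this way on (12) and on the true gate.

By (2), $B_\nu=\mathbb E\mathcal L$ with $\mathcal L=\frac12\sum_g(P_g-P_g^*)^2/\nu_g$. The Hessian of $\mathcal L$ in the logits has zero row sums. With $\psi_{gh}=-\partial_{\theta_g}\partial_{\theta_h}\mathcal L$, it follows that

$$
\nabla^2B_\nu[\bar U]=\sum_{g<h}\mathbb E\big[\psi_{gh}\langle\bar u_g-\bar u_h,x\rangle^2\big].\tag{13}
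$$

Differentiating $\partial_{\theta_g}\mathcal L=P_g(D_g-\bar D)$ gives, for $g\ne h$,

$$
\psi_{gh}=P_gP_h\Big(D_g+D_h-2\bar D+\frac{P_g}{\nu_g}+\frac{P_h}{\nu_h}-\sum_l\frac{P_l^2}{\nu_l}\Big).\tag{14}
$$

In particular $|\psi_{gh}|\le C_\beta P_gP_h$.

### Step 2: The border problem

We magnify the border between teams 1 and 4 by setting $\zeta=Lt+\ell$. Note that $\theta_1-\theta_4=\gamma Lt+\omega s$. Fix $s>0$ and $\zeta$, and let $L\to\infty$. Then
$$(P_1,P_4)\to(q,1-q),\qquad(P_3^*,P_4^*)\to(q^*,1-q^*),$$
where
$$q=\operatorname{sig}(\gamma\zeta-\tau+\omega s),\qquad q^*=\operatorname{sig}(\zeta),$$
and $\operatorname{sig}$ is the logistic function. All other team probabilities tend to zero. Thus
$$\nu_4\mathcal L\to\tfrac12\big[(q-q^*)^2+\beta(q^2+q^{*2})\big],$$
and by (14),
$$\nu_4\psi_{14}\to\psi:=q(1-q)\big[(1+\beta)q(1-q)+(1-2q)(q-q^*+\beta q)\big].$$

Let $d\Lambda=\varphi(s,0)\,ds\,d\zeta$ on $(0,\infty)\times\mathbb R$, and let $\eta=(1,s,\zeta)^\top$. Define
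$$F_\beta(\tau,\omega)=\frac12\int\big[(q-q^*)^2+\beta(q^2-q^{*2})\big]d\Lambda,\qquad\Gamma_\beta(\tau,\omega)=\int\psi\,\eta\eta^\top d\Lambda .$$
Both $q$ and $q^*$ are within $\exp(1+s-|\zeta|/2)$ of $\mathbf 1\{\zeta>0\}$. By dominated convergence, $F$ and $\Gamma$ are continuous in $(\beta,\tau,\omega)$, including at $\beta=0$, where $\gamma=1$.

At $\beta=0$, the function $F_0$ is positive away from the origin. Also $\Gamma_0(0,0)\succ0$, since there $\psi=(q^*(1-q^*))^2>0$. We may therefore fix a small square $\mathcal S=[-\epsilon,\epsilon]^2$ and then a small $\beta>0$ such that

$$
\Gamma_\beta\succ0\ \text{ on }\mathcal S,\qquad F_\beta>0=F_\beta(0,0)\ \text{ on }\partial\mathcal S .\tag{15}
$$

From now on, constants may depend on $\beta$ but not on $L$. Each limit below also holds along any convergent sequence of parameters in $\mathcal S$, and is therefore uniform on $\mathcal S$.

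### Step 3: A critical point

Consider the wedge $|t|<s$. For $t>0$, the logit $\theta_1$ exceeds each other logit by at least $L|t|/2-s$. For $t<0$, the same holds for $\theta_4$. This follows from
$$\theta_1-\theta_4=\gamma Lt+\omega s,\qquad\theta_1-\theta_2=\theta_4-\theta_3=\gamma Ls+\omega t,\qquad\gamma L\pm\omega\ge L/4 .$$
Since $\mathcal L$ is Lipschitz in $P$, on the wedge we have
$$|\mathcal L_{\tau,\omega}-\mathcal L_{0,0}|\le C\exp(s-L|t|/2).$$
The four images of the wedge under the symmetries tile the plane. Changing variables from $t$ to $\zeta$ and using dominated convergence,
$$L\big(B_\nu(\tau,\omega)-B_\nu(0,0)\big)\longrightarrow\frac4{\nu_4}F_\beta(\tau,\omega).$$
By (15), for large $L$ the minimum of $B_\nu$ over $\mathcal S$ is attained in the interior. Let $\bar W^\circ$ be a minimizer.

We now use symmetric criticality (Palais, 1979). The two symmetries act orthogonally on $\Pi^4$, by reflecting the vectors and relabeling the teams, and they preserve $B_\nu$. Their common fixed subspace consists of the gates with $\theta_1=-\theta_3\propto s+t$ and $\theta_4=-\theta_2\propto s-t$. The parameters $(\tau,\omega)$ are affine coordinates on it. The gradient at $\bar W^\circ$ lies in this subspace by symmetry, and is orthogonal to it by minimality. This proves property 1.

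### Step 4: Moving whole teams

Everywhere in the plane,
$$|\psi_{14}|\le C\exp(-|\theta_1-\theta_4|)\le C\exp(|s|-L|t|/2).$$
For fixed $\zeta$ and $s<0$, we have $\psi_{14}\to0$. So dominated convergence gives
$$\nu_4L\,\mathbb E[\psi_{14}\eta\eta^\top]\to\Gamma_\beta\succ0 .$$

Decompose any $v\in\mathbb R^d$ as $v_\Pi+v_\perp$, and write $\langle v_\Pi,x\rangle=\alpha s+\alpha't$. Since $t=(\zeta-\ell)/L$ and $\langle v_\perp,x\rangle$ is independent of $(s,t)$, for large $L$

$$
\mathbb E[\psi_{14}\langle v,x\rangle^2]\ge\frac cL\Big(\alpha^2+\frac{\alpha'^2}{L^2}+|v_\perp|^2\Big)\ge c'\Big(\frac{|v_\Pi|^2}{L^3}+\frac{|v_\perp|^2}L\Big).\tag{16}
$$

By symmetry, (16) holds for all four adjacent pairs of teams.

Opposite teams meet only at the origin. Indeed $\theta_1+\theta_3=\theta_2+\theta_4=0$ and $\max_g\theta_g\ge L(|s|+|t|)/8$. So $P_1P_3$ and $P_2P_4$ are at most $C\exp(-L(|s|+|t|)/4)$. For these two pairs,
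$$\big|\mathbb E[\psi_{gh}\langle v,x\rangle^2]\big|\le\frac CL\Big(\frac{|v_\Pi|^2}{L^3}+\frac{|v_\perp|^2}L\Big).$$
A difference between opposite teams is a sum of two differences between adjacent teams. For large $L$, the adjacent terms of (13) therefore absorb the opposite ones. This proves property 2, with a constant depending on the value of $L$ that we finally fix.

### Step 5: Splitting a team, and the routing error

The function $\mathcal C_g$ in (2) is bounded uniformly in $L$. Inside the $g$th quadrant, $P_g\to1$ and $D_g-\bar D\to0$, so $\mathcal C_g\to1/\nu_g$. Inside the other quadrants, $\mathcal C_g\to0$. Therefore
$$\mathbb E[\mathcal C_gxx^\top]\to\nu_g^{-1}\,\mathbb E\big[\mathbf 1\{(s,t)\in\text{quadrant }g\}\,xx^\top\big]\succ0 .$$
Each of these matrices is a $2\times2$ block on $\Pi$ and a scalar multiple of the identity on $\Pi^\perp$. So the convergence is uniform in $d$, which proves property 3.

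Finally, the two limiting gates choose different teams exactly in the first and third quadrants. Hence
$$\mathbb E\,\tfrac12\sum_g|P_g-P_g^*|\to\mathbb P[st>0]>0.995 ,$$
which proves property 4. Fixing one sufficiently large $L$ completes the proof. ∎
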